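# On the Price of Not Knowing the Distribution in Learning with Partial Information

Claude

*Autonomous unpublished manuscript*

Ratsaby and Maiorov measured the value of partial information by the approximation error that remains when $n$ linear functionals of a target select a hypothesis class of pseudo-dimension $d$. Their optimal functionals and classes depend on the input distribution, which is unknown in the PAC model. We ask what it costs to choose them in advance. Consider a convex target class whose error for a known distribution decays polynomially with exponent $\alpha>1$. We prove that the cost is at most a factor of order $\sqrt{1+n/d}$, as soon as $d$ exceeds a multiple of $\log n$. Sobolev classes attain this factor, and the theorem fails for $\alpha=1$ and without convexity. In particular, the hypothesis class alone can be chosen in advance at constant cost: a single set of $2^d$ functions is a net of the optimal worst-case order in every $L_2(P)$ simultaneously. The main step shows that $2n$ measurements reduce any such class to a ball of linear predictors on bounded features, whose radius is only of order $\sqrt n$ times the fat-shattering scale.

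## 1. INTRODUCTION

A learner often knows something about its target before seeing any examples. Ratsaby and Maiorov [19] modeled such knowledge as the values of $n$ linear functionals. These values direct the learner to a hypothesis class of pseudo-dimension $d$, and the examples then select a hypothesis in that class. The error is measured in $L_1(P)$, where $P$ is the distribution of the examples. They estimated the resulting widths for Sobolev classes in [12, 19, 20].

The optimal functionals and hypothesis classes of [19, Definitions 4 and 5] depend on $P$. To obtain a quantity free of $P$, that paper replaces $L_1(P)$ by the uniform norm. This asks for more than learning requires. The measurements and the hypothesis *class* must be fixed in advance, but the best hypothesis within the class may depend on $P$, since the examples will find it. We therefore keep the norm $L_1(P)$ and ask:

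*How much accuracy is lost if one information operator and one family of hypothesis classes must serve all distributions?*

For convex classes with rate of approximation above 1, the worst-case loss is the factor $\sqrt{1+n/d}$ (Theorems 4 and 5). Two results behind this answer can be compared with earlier work.

The first concerns covering. The theorems of Mendelson and Vershynin [14] and Rudelson and Vershynin [21] bound covering numbers in $L_2(P)$ by the fat-shattering dimension; see [1] for recent work on the optimal scale. In these theorems the size of the net is independent of $P$, but the net itself is not. Nets that serve every $P$ are the representations of Beimel, Nissim and Stemmer [5], and are related to one-way communication [8, 10]. In general their size must grow with the domain, even for threshold functions [8]. Theorem 3 shows that for our classes the Rudelson–Vershynin bound is achieved by a single net, with no dependence on the domain and no logarithmic loss.

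The second concerns linear information in the uniform norm. Recent general bounds for convex classes lose a factor of order $n$, relative to entropy numbers for function values [11, Theorem 5.12], and relative to Hilbert numbers for linear approximation of symmetric classes [22]. Those bounds need no decay assumption. Under ours, Theorem 2 loses only $\sqrt n$ relative to the fat-shattering scale, which can be far below the uniform entropy numbers. Moreover, it bounds a Hilbert norm that dominates the uniform norm. The closest result on such factorizations is the determinant bound of Matoušek, Nikolov and Talwar [13], which has a logarithm of the rank and does not pass to a subspace.

Our proof borrows several ideas. Splitting a convex body dyadically along the axes of an ellipsoid is familiar from the theory of volume numbers [18] and from Hardt and Talwar [9]. Nikolov, Talwar and Zhang [15] use a minimax argument to pass from mean-square error to the worst coordinate. The coding of inner products follows [2, 3, 10]. The observation that joins these ideas here is that upper bounds on volume numbers are convex constraints on a reproducing kernel.

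Section 2 collects definitions and quoted results, and Section 3 illustrates the difficulty. Section 4 defines the two errors to be compared. Section 5 states the main results and Section 6 applies them to learning. Section 7 shows that they are sharp. Proofs are collected in the Appendix.

## 2. OVERVIEW OF SHATTERING, ENTROPY, AND ELLIPSOIDS

A *target class* $\mathcal F$ is a nonempty, uniformly bounded class of measurable real functions on a space $X$. Hypotheses are measurable functions and need not belong to $\mathcal F$. We write
$$\operatorname{dist}(\mathcal A,\mathcal H,L)=\sup_{f\in\mathcal A}\inf_{h\in\mathcal H}\|f-h\|_L .$$
The symbol $L_\infty$ refers to the supremum norm, $|\cdot|$ to a Euclidean norm, and $B_2^s$ to the Euclidean unit ball of $\mathbb R^s$. We set $\operatorname{sgn}0=-1$.

**DEFINITION 1 (Shattering).** The pseudo-dimension $\dim_p\mathcal H$ is the largest $k$ for which there are points $x_1,\dots,x_k$ and levels $t_1,\dots,t_k$ such that the vectors $(\operatorname{sgn}(h(x_i)-t_i))_i$, $h\in\mathcal H$, exhaust $\{-1,1\}^k$.

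The points are *shattered by $\mathcal F$ with margin $\gamma>0$* if, for some levels $t_i$, each $\sigma\in\{-1,1\}^k$ has an $f\in\mathcal F$ with
$$\sigma_i(f(x_i)-t_i)\ge\gamma,\qquad 1\le i\le k. \tag{1}$$
The *shattering number* $\gamma_k(\mathcal F)$ is the supremum of the margins with which $k$ points can be shattered. It is zero if there are none.

The following count appears in the proof of [19, Lemma 6].

**LEMMA 1.** *Let $\dim_p\mathcal H\le d$ with $d\ge1$, and let $k\ge100d$. Fix points $x_1,\dots,x_k$ and levels $t_i$, and let $P$ be uniform on these points. All but at most $2^ke^{-k/16}$ sign vectors $\sigma$ have the following property: if $f$ satisfies (1), then $\|f-h\|_{L_1(P)}\ge\gamma/4$ for every $h\in\mathcal H$.*

Indeed, an exceptional $\sigma$ is within Hamming distance $k/4$ of a sign vector of $\mathcal H$. By the inequalities of Sauer and Hoeffding there are at most $(ek/d)^d2^ke^{-k/8}\le2^ke^{-k/16}$ such vectors.

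We quote three further results.

**LEMMA 2** (Rudelson and Vershynin [21, Theorem 1.3]). *Let $v(\mathcal F,t)$ be the largest number of points shattered with margin $t/2$. Suppose that for some $\lambda>1$ we have $v(\mathcal F,\lambda t)\le\frac12v(\mathcal F,t)$ for all $t>0$. Then, for every finitely supported $P$, a $t$-separated subset of $\mathcal F$ in $L_2(P)$ has at most $\exp(C_\lambda v(\mathcal F,ct))$ elements. Here $c>0$ is absolute.*

**LEMMA 3** (Pisier [18, Theorem 7.13 and its corollaries]). *For every $a>1/2$ there is a constant $C_a$ such that each symmetric convex body $K$ of dimension $M$ has a centered ellipsoid $\mathcal E$ with these properties.*

(i) *For every $k\ge0$, some subspace $Z$ of codimension at most $k$ satisfies $K\cap Z\subset C_a(M/(k+1))^a\mathcal E$.*

(ii) *At most $C_a^M$ translates of $K$ cover $\mathcal E$.*

Fix a finite-dimensional compact symmetric convex set $G$. For a linear map $T$ into a Euclidean space, put
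$$c_k(T)=\inf_{\operatorname{codim}Z\le k}\ \sup_{g\in G\cap Z}|Tg|,$$
and let $e_k(T)$ be the least radius of $2^k$ balls that cover $TG$. We have $c_{k+k'}(T+T')\le c_k(T)+c_{k'}(T')$, and $c_k(T)=0$ if $\operatorname{rank}T\le k$.

**LEMMA 4** (Carl [7]; see [18, Theorem 5.2]). *For $\beta>0$,*
$$\sup_{k\ge0}(k+1)^\beta e_k(T)\le C_\beta\sup_{k\ge0}(k+1)^\beta c_k(T).$$

## 3. MOTIVATION FOR A DISTRIBUTION-FREE CHOICE

Measurements chosen with knowledge of $P$ can be concentrated where the examples will fall. Measurements chosen without it may be useless.

**EXAMPLE.** Let $X=\mathbb N$, and let $\mathcal F$ be the unit ball of $\ell_1$. A teacher who knows $P$ reveals the target at the $n$ heaviest atoms. The learner predicts zero elsewhere and has error at most $1/n$. If the functionals are fixed first, the distribution can avoid them. Theorem 6 will show that every hypothesis class of pseudo-dimension $d$ then has worst-case error at least $c/d$, however large $n$ is.

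This class has $\gamma_k=1/k$. We shall see that convex classes with any faster polynomial rate cannot behave in this way.

## 4. THE PARTIAL INFORMATION ERROR FOR KNOWN AND UNKNOWN DISTRIBUTIONS

An *information operator of cardinality $n$* is a linear map $N$ from the bounded measurable functions to $\mathbb R^n$. Its solution sets are $\mathcal F_y=\mathcal F\cap N^{-1}(y)$, for $y\in N(\mathcal F)$.

**DEFINITION 2.** For $n\ge0$ and $d\ge1$, let
$$J_{n,d}(\mathcal F)=\sup_P\ \inf_N\ \sup_y\ \inf_{\mathcal H}\ \operatorname{dist}(\mathcal F_y,\mathcal H,L_1(P)),$$
$$U_{n,d}(\mathcal F)=\inf_N\ \sup_y\ \inf_{\mathcal H}\ \sup_P\ \operatorname{dist}(\mathcal F_y,\mathcal H,L_1(P)).$$
Here $N$ has cardinality $n$, $\dim_p\mathcal H\le d$, and $P$ is any probability measure on $X$.

Thus $J_{n,d}$ is the error of the optimal choices of [19] under the worst distribution, while $U_{n,d}$ is the error of the best choices made in advance. Using $L_\infty$ in either formula gives the quantity $I_{n,d}$ of [19]. Clearly
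$$J_{n,d}\le U_{n,d}\le I_{n,d}.$$
We call $U_{n,d}/J_{n,d}$ the price of not knowing the distribution. Already the smallest of these errors controls shattering.

**THEOREM 1.** *Every convex target class satisfies $J_{n,d}(\mathcal F)\ge\frac1{12}\gamma_{100(n+d)}(\mathcal F)$.*

See Section A.1 for the proof.

## 5. THE PRICE FOR CONVEX TARGET CLASSES

**DEFINITION 3.** A positive sequence $(\omega_k)_{k\ge1}$ is *admissible* if, for some $\alpha>1$ and $D>1$, the sequence $k^\alpha\omega_k$ is nonincreasing and $\omega_k\le D\omega_{2k}$ for all $k$.

Up to constant factors this includes $k^{-r}\ln^u(k+1)$ for all $r>1$ and $u\in\mathbb R$. Unless stated otherwise, constants $C,c,C_1,\dots$ depend only on $\alpha$ and $D$. Unnumbered constants may change from line to line.

**THEOREM 2.** *Let $\mathcal F$ be convex, with $\gamma_k(\mathcal F)\le\omega_k$ for all $k$ and $\omega$ admissible. For every $n\ge1$ and $0<\eta\le1$ there are an information operator $N$ of cardinality $2n$, an integer $s\le(2n/\eta)^C$, and a measurable map $\Phi:X\to B_2^s$ with the following property. Whenever $f,f'\in\mathcal F$ and $N(f)=N(f')$, some $w\in\mathbb R^s$ satisfies*
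$$|w|\le C\sqrt n\,\omega_n,\qquad \|f-f'-\langle w,\Phi\rangle\|_{L_\infty}\le\eta\,\omega_n .$$
*The functionals in $N$ are finite linear combinations of function values.*

Neither $N$ nor the feature map $\Phi$ depends on a distribution. Coding the vector $w$ gives the next two theorems.

**THEOREM 3.** *Under the hypotheses of Theorem 2, for every $d\ge1$ there is a set $\mathcal H$ of at most $2^d$ functions such that*
$$\operatorname{dist}(\mathcal F,\mathcal H,L_2(P))\le C\omega_d\quad\text{for every probability measure }P.$$

**THEOREM 4.** *Under the same hypotheses, $J_{n,d}(\mathcal F)\le C\omega_{n+d}$ for all $n\ge0$ and $d\ge1$. If also $d\ge C\ln(n+1)$, then*
$$U_{n,d}(\mathcal F)\le C\,\omega_{n+d}\sqrt{1+n/d}. \tag{2}$$

These theorems are proved in Sections A.2–A.4. The bound on $J_{n,d}$ also follows from [16, 21]; the new assertion is (2). By Theorem 1, the hypothesis can be phrased without shattering numbers.

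**COROLLARY 1.** *Let $\mathcal F$ be convex, with $J_{k,k}(\mathcal F)\asymp\omega_k$ for an admissible $\omega$. Then, with constants depending on $\mathcal F$,*
$$1\le\frac{U_{n,d}(\mathcal F)}{J_{n,d}(\mathcal F)}\le C\sqrt{1+n/d}\qquad\text{for }d\ge C\ln(n+1).$$

In particular, the price is bounded whenever $d\ge n$. In that range it is attained by a finite hypothesis class, without any measurements.

Theorem 2 also limits the advantage of the nonlinear width $\rho_k(\mathcal F,L_\infty)=I_{0,k}(\mathcal F)$ of [19] over linear approximation.

**COROLLARY 2.** *Let $\mathcal F$ be convex and $\omega$ admissible. Suppose that $\rho_k(\mathcal F,L_\infty)=O(\omega_k)$, or merely that $J_{k,k}(\mathcal F)=O(\omega_k)$. Then the $k$th minimal radius of linear information and the Kolmogorov $k$-width of $\mathcal F$ in $L_\infty$ are $O(\sqrt k\,\omega_k)$.*

The factor $\sqrt k$ is needed for the univariate Sobolev class $W_1^{r,1}$, $r\ge2$. Its nonlinear width has order $k^{-r}$ [12], and its Kolmogorov width has order $k^{1/2-r}$ [17, Chapter VII]. The larger gap $k^{1/p}$ stated at the end of [19, Section 7] cannot occur when $p<2$ and $r>l$.

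**EXAMPLE.** The nets of Theorem 3 cannot in general be nets in the uniform norm. Let $X$ be the unit ball of $\ell_2$, let $\alpha>1$, and put
$$\mathcal F=\Big\{\langle w,\cdot\rangle:\ \sum_jj^{2\alpha-1}w_j^2\le1\Big\}.$$
After $w_1,\dots,w_k$ are revealed, the rest of $w$ has norm at most $k^{1/2-\alpha}$. The second-moment operator of any $P$ has trace at most 1, so projecting on its first $k$ eigenvectors gives $J_{k,k}\le k^{-\alpha}$. Theorems 1 and 3 therefore give $2^d$ functions with error $O(d^{-\alpha})$ for every $P$. In the uniform norm, however, $\mathcal F$ contains a $d$-dimensional Euclidean ball of radius $d^{1/2-\alpha}$. By comparison of volumes, any $2^d$ functions have uniform error at least $c\,d^{1/2-\alpha}$.

## 6. LEARNING FROM EXAMPLES WITH DISTRIBUTION-FREE INFORMATION

Let $g\in\mathcal F$ be the target, and write $L(h)=\|h-g\|_{L_1(P)}$. Suppose the learner will receive $m$ independent examples. Take $N$ and $\Phi$ from Theorem 2 with $\eta=m^{-1/2}$. On being told $y=N(g)$, the learner picks any $f_y\in\mathcal F_y$. It then minimizes the empirical absolute error over
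$$\{f_y+\langle w,\Phi\rangle:\ |w|\le C\sqrt n\,\omega_n\}.$$

**COROLLARY 3.** *For every $P$, every $g\in\mathcal F$ and every $0<\delta<1$, the resulting hypothesis satisfies*
$$L(\hat h)\le C\,\omega_n\sqrt{\frac{n\ln(2/\delta)}m}$$
*with probability at least $1-\delta$.*

Indeed, the best hypothesis in this class has error at most $\omega_nm^{-1/2}$. The losses are bounded by $C\sqrt n\,\omega_n$, and their Rademacher complexity is at most $C\omega_n\sqrt{n/m}$. The standard bound for empirical error minimization [4] gives the result.

Thus $O(n)$ measurements fixed in advance, together with $n$ examples, reach the error $O(\omega_n)$ that Theorem 4 guarantees to a teacher who knows $P$.

## 7. SOBOLEV TARGET CLASSES

Let $W_p^{r,l}$ consist of the continuous functions on $[0,1]^l$ whose weak derivatives of order at most $r$ have $L_p$ norm at most 1. The range $1\le p\le2$, mentioned at the end of [19, Section 7], attains the largest possible price.

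**THEOREM 5.** *Let $r>l$ be integers and $1\le p\le2$. With constants depending on $r,l,p$,*
$$J_{n,d}(W_p^{r,l})\asymp(n+d)^{-r/l},\qquad U_{n,d}(W_p^{r,l})\asymp(n+d)^{-r/l}\sqrt{1+n/d}.$$
*Only the upper bound on $U_{n,d}$ requires $d\ge C\ln(n+1)$.*

One family of examples shows that the hypotheses of Section 5 are needed.

**THEOREM 6.** *For $0<p<\infty$, let $\mathcal B_p=\{f:\mathbb N\to\mathbb R:\sum_i|f(i)|^p\le1\}$. Then $\gamma_k(\mathcal B_p)=k^{-1/p}$, and*
$$U_{n,d}(\mathcal B_p)\ge\tfrac14(300d)^{-1/p}\qquad\text{for every }n.$$
*Every finite $\mathcal H$ has $\sup_P\operatorname{dist}(\mathcal B_p,\mathcal H,L_1(P))\ge1/2$. If $p\ge1$, then $J_{n,d}(\mathcal B_p)\le(n+d)^{-1/p}$.*

The proofs are given in Sections A.5 and A.6. For $p=1$ the price is at least of order $1+n/d$, so Theorems 3 and 4 fail at $\alpha=1$. For $p<1$ the rate is admissible, so they also fail without convexity.

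## 8. CONCLUSIONS

For convex classes with rate above 1, the two resources in the model of [19] depend on the distribution in different ways. A hypothesis class can be chosen without knowing it at constant cost. Linear information can lose a factor $\sqrt n$, and each fourfold increase of $d$ halves this worst-case loss until $d$ reaches $n$.

Some questions remain. For $d<C\ln n$, Corollary 2 gives (2) only up to a factor $\sqrt{\ln n}$. We do not know whether $U_{0,d}$ and $J_{0,d}$ have the same order for convex classes with slower rates, where infinite hypothesis classes become necessary. Nor do we know whether (2) holds with $I_{n,d}$ in place of $U_{n,d}$.

## APPENDIX: PROOFS OF RESULTS

### A.1. Proof of Theorem 1

Let $k=100(n+d)$, and suppose $x_1,\dots,x_k$ are shattered with margin $\gamma$ at levels $t_i$. Let $P$ be uniform on these points.

We may choose $f_\sigma\in\mathcal F$ with $f_\sigma(x_i)=t_i+\gamma\sigma_i$ for all $i$. To do so, treat the coordinates in turn. At step $i$, replace each pair of functions whose sign vectors differ only at $i$ by the convex combinations taking the values $t_i\pm\gamma$ at $x_i$. This preserves all the other conditions.

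Let $\mathcal F'$ be the convex hull of the $f_\sigma$. Given $N$, let $Y=N(\mathcal F')$, a polytope of dimension $n'\le n$. Each of the $2^k$ sets
$$\tfrac23N(f_\sigma)+\tfrac13Y\subset Y$$
occupies a fraction $3^{-n'}$ of the $n'$-dimensional volume of $Y$. Hence some $y$ belongs to at least $2^k3^{-n}$ of them.

For each corresponding $\sigma$, the solution set $\mathcal F_y$ contains a function $\frac23f_\sigma+\frac13f'$ with $f'\in\mathcal F'$. Since $|f'(x_i)-t_i|\le\gamma$, this function satisfies (1) with margin $\gamma/3$. As $3^{-n}>e^{-k/16}$, Lemma 1 gives $\operatorname{dist}(\mathcal F_y,\mathcal H,L_1(P))\ge\gamma/12$ whenever $\dim_p\mathcal H\le d$. The measure $P$ did not depend on $N$, so the theorem follows. ∎

### A.2. Proof of Theorem 2

Put $\beta=\alpha/2$, and fix $a$ with $1/2<a<\beta$. Write
$$R=\sqrt n\,\omega_n,\qquad n_j=2^{j-1}n\quad(j\ge1),\qquad \mathcal G=\mathcal F-\mathcal F.$$
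The class $\mathcal G$ is convex and symmetric. Its members are bounded by $2\gamma_1(\mathcal F)\le2\omega_1$. We need four auxiliary lemmas.

**LEMMA 5.** *For every finitely supported $P$ and every $k\ge1$, the class $\mathcal G$ is covered by $2^k$ balls of radius $C\omega_k$ in $L_2(P)$.*

*Proof.* We enlarge $\mathcal F$ to meet the regularity condition of Lemma 2. On the disjoint union of $X$ and $\mathbb N$, let $\mathcal F^*$ be the product of $\mathcal F$ with $\prod_k[-\omega_k,\omega_k]$. Put $\nu(t)=\#\{k:2\omega_k\ge t\}$. Since $v(\mathcal F,t)\le\nu(t)$, we have
$$\nu(t)\le v(\mathcal F^*,t)\le2\nu(t).$$
The doubling condition gives $\nu(D^2t)\le\nu(t)/4$. So Lemma 2 applies to $\mathcal F^*$ with $\lambda=D^2$.

Because $\nu(3\omega_j)\le j-1$, the class $\mathcal F$ is covered by $e^{C(j-1)}$ balls of radius $C\omega_j$. Taking differences gives the same for $\mathcal G$, with doubled constants. Now take $j=\lceil ck\rceil$ with $c$ small, and use doubling again. ∎

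For a compact symmetric convex set $G$ in a finite-dimensional Euclidean space $E$, define the *volume numbers*
$$V_k(G)=\sup_{\dim W=k}\left(\frac{\operatorname{vol}_k(\Pi_WG)}{\operatorname{vol}_k(B_2^k)}\right)^{1/k},$$
where $\Pi_W$ is the orthogonal projection onto $W$. Set $V_k(G)=0$ for $k>\dim E$. If $L^k$ balls of radius $\varepsilon$ cover $G$, then $V_k(G)\le L\varepsilon$.

**LEMMA 6.** *There is an orthogonal decomposition $E=E_0\oplus E_1\oplus\cdots$ with $\dim E_0\le n$ and $\dim E_j\le n_j$, whose projections $\Pi_j$ satisfy*
$$c_k(\Pi_j)\le C\Big(\frac{n_j}{k+1}\Big)^aV_{n_j}(G),\qquad j\ge1,\ k\ge0.$$

*Proof.* Let $j_0\ge0$ be least with $\dim E\le2^{j_0}n$. Put $W_{j_0}=E$, and $E_j=\{0\}$ for $j>j_0$.

Suppose that $j\ge1$ and that $W_j$ has been constructed, with $n_j<\dim W_j\le2n_j$. Apply Lemma 3 to $\Pi_{W_j}G$ in its linear span, and regard $\mathcal E$ as a possibly degenerate ellipsoid in $W_j$. Let $W_{j-1}$ be spanned by the $n_j$ principal directions with the longest semiaxes, and let $\lambda$ be the shortest of those semiaxes. Put $E_j=W_j\ominus W_{j-1}$.

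The projection of $\mathcal E$ onto $W_{j-1}$ contains a ball of radius $\lambda$. By Lemma 3(ii), it is covered by $C_a^{2n_j}$ translates of $\Pi_{W_{j-1}}G$. Comparing volumes gives $\lambda\le C_a^2V_{n_j}(G)$. On the other hand, $\Pi_j\mathcal E$ lies in the ball of radius $\lambda$. Pulling back the subspaces of Lemma 3(i) by $\Pi_{W_j}$ gives the asserted bound.

Continue downward, and finally set $E_0=W_0$. ∎

**LEMMA 7.** *Suppose finitely many linear maps $T_1,T_2,\dots$ satisfy $\operatorname{rank}T_j\le n_j$ and*
$$c_k(T_j)\le B\,2^{-j\beta}\Big(\frac{n_j}{k+1}\Big)^a\qquad(k\ge0).$$
*Then $c_k\big(\sum_jT_j\big)\le CB\,(n/(k+1))^\beta$ for all $k\ge0$.*

*Proof.* Let $i\ge1$ be least with $k<2^{i+1}n$. The ranks of $T_1,\dots,T_{i-1}$ sum to at most $k/2$, so these maps vanish on a subspace of that codimension.

Choose $\theta>0$ with $(1+\theta)a<\beta$, and put
$$k_u=\big\lfloor\tfrac12(1-2^{-\theta})\,k\,2^{-\theta u}\big\rfloor,\qquad u\ge0.$$
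Then $\sum_uk_u\le k/2$ and $k_u+1\ge c(k+1)2^{-\theta u}$. Hence
$$\begin{aligned}c_k\Big(\sum_jT_j\Big)&\le\sum_{u\ge0}c_{k_u}(T_{i+u})\le CB\sum_{u\ge0}2^{-(i+u)\beta}\Big(\frac{2^{i+u+\theta u}n}{k+1}\Big)^a\\&\le CB\,2^{-i(\beta-a)}\Big(\frac n{k+1}\Big)^a.\end{aligned}$$
It remains to use $2^{-i}\le2n/(k+1)$. ∎

**LEMMA 8.** *Let $G$ be a convex symmetric set, let $N$ be a linear map into $\mathbb R^q$ with $N(G)$ bounded, and let $0<\theta\le1$. There is a set $\mathcal A\subset G$ with at most $(5/\theta)^q$ elements such that*
$$G\subset\mathcal A+\theta G+3(G\cap\ker N).$$

*Proof.* In its own gauge, $N(G)$ has a $\theta/2$-net with at most $(1+4/\theta)^q$ points. Let $\mathcal A$ contain one preimage of each. For $g\in G$ there are then $g_1\in\mathcal A$ and $g_2\in G$ with $N(g-g_1)=\theta N(g_2)$. The element $g-g_1-\theta g_2$ lies in both $3G$ and $\ker N$. ∎

*Finite domains.* Suppose first that $X$ is finite, and let $G$ be the closure of $\mathcal G$ in $\mathbb R^X$. A positive definite matrix $\Sigma$ indexed by $X$ defines a Euclidean norm by $|g|_\Sigma^2=g^T\Sigma^{-1}g$. Its columns $\Sigma_x$ satisfy
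$$g(x)=\langle g,\Sigma_x\rangle_\Sigma,\qquad |\Sigma_x|_\Sigma^2=\Sigma(x,x). \tag{3}$$
Let $V_k^\Sigma$ denote the volume numbers of $G$ in this norm. Call $\Sigma$ *good* if
$$V_k^\Sigma\le C_1R\,(n/k)^\beta\qquad\text{for all }k\ge n, \tag{4}$$
where $C_1$ is the constant produced in the next proof.

**CLAIM 1.** *For every strictly positive $P$ there is a good $\Sigma$ with $\sum_xP(x)\Sigma(x,x)\le C_2$.*

*Proof of Claim 1.* Apply Lemma 6 in $E=L_2(P)$. In this space $V_k(G)\le C\omega_k$, by Lemma 5. Choose an orthonormal basis $\mathcal O_j$ of each $E_j$, and put
$$t_j=\sqrt n\,2^{j\beta},\qquad T=\sum_{j\ge0}t_j\Pi_j,\qquad \Sigma=\sum_{j\ge0}t_j^{-2}\sum_{\phi\in\mathcal O_j}\phi\phi^T .$$
Then $|g|_\Sigma=\|Tg\|_{L_2(P)}$. Since $\beta>1/2$,
$$\sum_xP(x)\Sigma(x,x)=\sum_{j\ge0}t_j^{-2}\dim E_j\le\sum_{j\ge0}2^{j(1-2\beta)}=:C_2<\infty .$$

It remains to check (4). Admissibility gives $\omega_{n_j}\le2^{-(j-1)\alpha}\omega_n$, so $t_jV_{n_j}(G)\le CR\,2^{-j\beta}$ for $j\ge1$. Lemma 7 therefore applies to the maps $t_j\Pi_j$, $j\ge1$. By Lemma 4, the set $(T-t_0\Pi_0)G$ is covered by $2^k$ balls of radius $CR(n/k)^\beta$.

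By Lemma 5, the set $t_0\Pi_0G$ is covered by $2^n$ balls of radius $CR$, in a space of dimension at most $n$. For $k\ge n$, each of these balls is covered by at most $3^n(k/n)^{\beta n}\le(3e^\beta)^k$ balls of radius $CR(n/k)^\beta$.

Adding the two covers, we cover $TG$ by $C^k$ balls of radius $CR(n/k)^\beta$. This proves (4), with $C_1$ independent of $P$. ∎

**CLAIM 2.** *There is a good $\Sigma$ with $\Sigma(x,x)\le3C_2$ for every $x$.*

*Proof of Claim 2.* For $k\le|X|$,
$$V_k^\Sigma=\sup_A\left(\frac{\operatorname{vol}_k(AG)}{\operatorname{vol}_k(B_2^k)}\right)^{1/k}\det(A\Sigma A^T)^{-1/(2k)},$$
where $A$ ranges over the linear maps of $\mathbb R^X$ onto $\mathbb R^k$. To see this, note that the expression is unchanged when $A$ is multiplied on the left by an invertible matrix. We may thus assume $A\Sigma A^T=I$. Such maps are exactly the orthogonal projections for $|\cdot|_\Sigma$, written in orthonormal coordinates.

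Hence (4) is a family of lower bounds on the functions $\Sigma\mapsto\det(A\Sigma A^T)^{1/k}$. These functions are concave by Minkowski's determinant inequality. The good matrices therefore form a convex set.

Suppose the claim fails. Then the diagonals of the good matrices form a nonempty convex set disjoint from the open convex set $\{z:z_x<3C_2\text{ for all }x\}$. A separating functional has nonnegative coefficients. After normalization it is a probability vector $P$ with
$$\sum_xP(x)\Sigma(x,x)\ge3C_2\qquad\text{for every good }\Sigma.$$
Apply Claim 1 to the average of $P$ and the uniform distribution. It gives a good $\Sigma$ for which this sum is at most $2C_2$, a contradiction. ∎

Fix $\Sigma$ as in Claim 2, and apply Lemma 6 again, now for the norm $|\cdot|_\Sigma$. By (4), the new projections satisfy
$$c_k(\Pi_j)\le CR\,2^{-j\beta}\Big(\frac{n_j}{k+1}\Big)^a,\qquad j\ge1. \tag{5}$$
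Lemma 7 with $k=n$ provides $n$ functionals on whose common kernel $|g-\Pi_0g|_\Sigma\le CR$ for $g\in G$. Add the coordinates of $\Pi_0$. This gives an operator $N$ of cardinality $2n$ with
$$|g|_\Sigma\le CR\qquad\text{for }g\in G\cap\ker N.$$

To bound the number of features, let $\Pi=\Pi_0+\dots+\Pi_{j_1}$. By (5) with $k=0$,
$$|g-\Pi g|_\Sigma\le CR\,n^a2^{-j_1(\beta-a)}\qquad\text{for }g\in G.$$
The right side is at most $\eta\omega_n/(2\sqrt{3C_2})$ for some $j_1$ with $s:=2^{j_1}n\le(2n/\eta)^C$. Embed the range of $\Pi$ isometrically in $\mathbb R^s$, and set
$$\Phi(x)=\Pi\Sigma_x/\sqrt{3C_2},\qquad w=\sqrt{3C_2}\,\Pi g .$$
By (3), this proves the theorem for finite $X$, with remainder $\eta\omega_n/2$.

*General domains.* The hypothesis passes to restrictions. By the finite case and Lemma 8, the restriction of $\mathcal G$ to any finite set is covered by $(5/\theta)^{2n}$ uniform balls of radius $2\theta\omega_1+C\sqrt n\,\omega_n$. This radius can be made arbitrarily small, and the number of balls does not depend on the finite set. Any finite family with mutual uniform distances greater than $\varepsilon$ has the same property on some finite subset of $X$. Hence $\mathcal G$, and with it $\mathcal F$, is totally bounded in $L_\infty$.

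Given $\varepsilon>0$, choose a finite $\varepsilon/3$-net in $\mathcal F$. Partition $X$ into finitely many measurable cells on which every member of the net oscillates by at most $\varepsilon/3$. Choosing a point in each cell gives a finite set $X_0$ and a measurable map $\pi:X\to X_0$ with
$$\|f-f\circ\pi\|_{L_\infty}\le\varepsilon\qquad\text{for all }f\in\mathcal F. \tag{6}$$
Take $\varepsilon=\eta\omega_n/4$, apply the finite case on $X_0$, and compose the feature map with $\pi$. ∎

### A.3. Proof of Theorem 3

The next lemma combines the sketch of [3] with randomized rounding, as in [2].

**LEMMA 9.** *For all integers $s,b\ge1$ there is a set $V\subset\mathbb R^s$ of at most $2^{5b}(2bs)^4$ points with the following property. For each $w\in B_2^s$, some random element $z$ of $V$ satisfies $\mathbb E\langle z-w,u\rangle^2\le3/b$ for all $u\in B_2^s$.*

*Proof.* Let $S$ be a $b\times s$ matrix whose entries are uniform on $\{\pm b^{-1/2}\}$ and four-wise independent. Polynomials of degree at most three over a field of characteristic 2 realize this on a sample space of at most $(2bs)^4$ points. Expanding the square shows that, for $w,u\in B_2^s$,
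$$\mathbb E\langle Sw,Su\rangle=\langle w,u\rangle,\qquad \operatorname{Var}\langle Sw,Su\rangle\le\frac{|w|^2|u|^2+\langle w,u\rangle^2}b\le\frac2b .$$

Given $S$, round the coordinates of $Sw$ to neighboring points of $b^{-1/2}\mathbb Z$, independently and without bias. The resulting vector $q$ satisfies $|q-Sw|\le1$, and
$$\mathbb E\langle S^Tq-w,u\rangle^2\le\frac2b+\frac{\mathbb E|Su|^2}{4b}\le\frac9{4b}.$$
Put $z=S^Tq$ if $|Sw|\le2$, and $z=0$ otherwise. By Chebyshev's inequality the second case has probability at most $2/(9b)$, and its squared error is at most 1. The total is less than $3/b$.

In the first case $\sqrt b\,q$ is an integer vector of $\ell_1$ norm at most $3b$. There are at most $2^b\binom{4b}b\le2^{5b}$ such vectors. Let $V$ consist of all the corresponding points $S^Tq$. ∎

Write $\Delta(\mathcal A,\mathcal H)=\sup_P\operatorname{dist}(\mathcal A,\mathcal H,L_2(P))$. Take $N$ and $\Phi$ from Theorem 2 with $\eta=1$, and let $R'=C\sqrt n\,\omega_n$ be its bound on $|w|$. For $1\le b\le n$, put
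$$\mathcal H_{n,b}=\{R'\langle z,\Phi\rangle:z\in V\}.$$
Apply Lemma 9 to $w/R'$ and $u=\Phi(x)$, and integrate with respect to any $P$. Some value of $z$ does at least as well as the average. Therefore
$$\Delta(\mathcal G\cap\ker N,\mathcal H_{n,b})\le C\omega_n\sqrt{n/b},\qquad \log_2|\mathcal H_{n,b}|\le C_3\big(b+\log_2(2n)\big), \tag{7}$$
where we may assume $C_3\ge1$.

We now dispense with the measurements. Put $\theta=1/(2D)$ and $\mathcal K_{-1}=\{0\}$, so that $\Delta(\mathcal G,\mathcal K_{-1})\le2\omega_1$. For $j\ge0$ and $n=2^j$, let $\mathcal A_j$ be the set given by Lemma 8 for $\mathcal G$ and the corresponding $N$. Define
$$\mathcal K_j=\mathcal A_j+\theta\mathcal K_{j-1}+3\mathcal H_{n,n}.$$
By the triangle inequality in each $L_2(P)$, and by (7),
$$\Delta(\mathcal G,\mathcal K_j)\le\theta\,\Delta(\mathcal G,\mathcal K_{j-1})+C\omega_{2^j},\qquad \log_2|\mathcal K_j|\le\log_2|\mathcal K_{j-1}|+C2^j .$$
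Since $\theta\omega_{2^{j-1}}\le\frac12\omega_{2^j}$, induction gives $\Delta(\mathcal G,\mathcal K_j)\le C\omega_{2^j}$ and $\log_2|\mathcal K_j|\le C_42^j$.

Choose the largest $j\ge0$ with $C_42^j\le d$, or $j=-1$ if there is none. For any fixed $f_0\in\mathcal F$ we have $\mathcal F\subset f_0+\mathcal G$. By doubling, $\mathcal H=f_0+\mathcal K_j$ has the required properties. ∎

### A.4. Proofs of Theorem 4 and Corollaries 1 and 2

A class of at most $2^d$ functions has pseudo-dimension at most $d$. Thus for $d\ge n$ both bounds of Theorem 4 follow from Theorem 3.

Let $n>d$ and $n'=\lfloor n/2\rfloor$, so that $\omega_{n'}\le C\omega_{n+d}$. If $d\ge2C_3\log_2n$, take $b=\lfloor d/(2C_3)\rfloor$. Then $1\le b\le n'$, and $|\mathcal H_{n',b}|\le2^d$ by (7). For each $y$ choose $f_y\in\mathcal F_y$, and use the hypothesis class $f_y+\mathcal H_{n',b}$. Since $\mathcal F_y-f_y\subset\mathcal G\cap\ker N$, the first bound in (7) gives (2).

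To bound $J_{n,d}$ for $n>d$, fix $P$. By (6) with $\varepsilon=\omega_n$, it suffices to treat the image of $P$ under $\pi$. We may thus assume that $X$ is finite and $P$ is strictly positive. Apply Lemmas 5–7 in $L_2(P)$, with $n'$ in place of $n$, $T_j=\Pi_j$ and $B=C\omega_{n'}$. Together with $\Pi_0$, this gives $2n'$ functionals whose solution sets have $L_2(P)$ diameter at most $C\omega_{n'}$. A single hypothesis for each solution set is then enough. This proves Theorem 4.

If $J_{k,k}=O(\omega_k)$, Theorem 1 gives $\gamma_{200k}=O(\omega_k)$. Monotonicity, doubling and the boundedness of $\mathcal F$ then give $\gamma_k=O(\omega_k)$. So Theorems 2–4 apply with a multiple of $\omega$. Corollary 1 follows from (2) and $J_{n,d}\ge J_{n+d,n+d}$.

For Corollary 2, note that $J_{k,k}\le\rho_k(\mathcal F,L_\infty)$. Theorem 2 bounds the uniform diameter of every solution set by $C\sqrt n\,\omega_n$, which is the first assertion.

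For the second, write $N=(L_1,\dots,L_{2n})$, and norm the span of $\mathcal G$ by the gauge of $\mathcal G$. For $x\in X_0$, evaluation at $x$ has norm at most $C\sqrt n\,\omega_n$ on $\ker N$. By the Hahn–Banach theorem there are numbers $\phi_i(x)$ with
$$\Big|g(x)-\sum_iL_i(g)\phi_i(x)\Big|\le C\sqrt n\,\omega_n\qquad\text{for all }g\in\mathcal G.$$
By (6), the span of $f_0$ and the functions $\phi_i\circ\pi$ approximates $\mathcal F$ to this order. Its dimension is at most $2n+1$. ∎

### A.5. Proof of Theorem 5

Birman and Solomjak [6] proved that $2^{k-1}$ uniform balls of radius $Ck^{-r/l}$ cover $W_p^{r,l}$. Shattering $k$ points with margin $\gamma$ produces $2^k$ functions at mutual distance at least $2\gamma$. Hence $\gamma_k\le Ck^{-r/l}$, and Theorem 4 gives both upper bounds.

Divide $[0,1]^l$ into $M$ equal cubes with centers $x_i$. Let $\psi_i$ be a rescaled copy of a fixed smooth bump, supported in the $i$th cube, with $\psi_i(x_i)=1$. For $\xi\in\mathbb R^M$ put $f_\xi=\sum_i\xi_i\psi_i$. Since the supports are disjoint, each derivative of $f_\xi$ of order at most $r$ has $L_2$ norm at most $CM^{r/l-1/2}|\xi|$. As $p\le2$,
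$$|\xi|\le cM^{1/2-r/l}\quad\Longrightarrow\quad f_\xi\in W_p^{r,l}. \tag{8}$$
In particular $\gamma_M\ge cM^{-r/l}$, and Theorem 1 gives the lower bound on $J_{n,d}$.

For $U_{n,d}$, let $k=100d$, and choose $M$ with $200(n+k)\le M\le C(n+d)$. Given $N$, let $Q$ be the orthogonal projection of $\mathbb R^M$ onto the orthogonal complement of $\{\xi:N(f_\xi)=0\}$. Its trace is at most $n$. Let $S$ index its $k$ smallest diagonal entries, and let $P$ be uniform on $\{x_i:i\in S\}$.

For a random sign vector $\sigma$ on $S$, extended by zero,
$$\mathbb E|Q\sigma|^2=\sum_{i\in S}Q_{ii}\le\frac{kn}M\le\frac k{200}.$$
So at least half of these vectors satisfy $|Q\sigma|\le\sqrt k/10$. Let $\dim_p\mathcal H\le d$. Since $e^{-k/16}<1/2$, one such $\sigma$ has the property in Lemma 1, with all levels zero.

Put $\lambda=cM^{1/2-r/l}k^{-1/2}$ and $\xi=\lambda(\sigma-Q\sigma)$. By (8), $f_\xi$ lies in the solution set for $y=0$. For every $h\in\mathcal H$,
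$$\|f_\xi-h\|_{L_1(P)}\ge\frac\lambda4-\frac{\lambda|Q\sigma|}{\sqrt k}\ge\frac{3\lambda}{20}\ge c\,(n+d)^{-r/l}\sqrt{1+n/d}.$$
This is the required lower bound. ∎

### A.6. Proof of Theorem 6

Taking $\sigma_i=\operatorname{sgn}t_i$ in (1) gives $|f(x_i)|\ge\gamma$ for all $i$. Hence $\gamma_k\le k^{-1/p}$, and the vectors with $k$ entries $\pm k^{-1/p}$ give equality.

Let $N$ have cardinality $n$, and let $1_i$ be the indicator of $i$. Choose $\varepsilon>0$ with $n\varepsilon^p\le1$. Consider any finite set of more than $n+\lceil2/\varepsilon\rceil^n$ indices. Among the corresponding vectors $N(1_i)$, choose a basis of their span with the largest absolute determinant. By Cramer's rule, all these vectors have coordinates in $[-1,1]$ in that basis.

By the pigeonhole principle, two indices $i\ne j$ outside the basis have coordinates differing by at most $\varepsilon$. Correcting $1_i-1_j$ on the basis indices gives a function $u\in\ker N$ with $u(i)=1$ and $\sum_x|u(x)|^p\le3$.

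Do this on $k=100d$ disjoint index sets, obtaining $u_1,\dots,u_k$. All the functions $(3k)^{-1/p}\sum_\mu\sigma_\mu u_\mu$ belong to $\mathcal B_p\cap\ker N$. They shatter $k$ points with margin $(3k)^{-1/p}$, so Lemma 1 gives the bound on $U_{n,d}$.

Next let $\mathcal H$ be finite. Truncating its members to $[0,1]$ does not increase their distance from any $1_i$. For every $\varepsilon>0$ there are then $i\ne j$ with $|h(i)-h(j)|\le\varepsilon$ for all $h\in\mathcal H$. Under the uniform distribution on $\{i,j\}$, every $h$ is at distance at least $(1-\varepsilon)/2$ from $1_i$.

Finally, let $p\ge1$, and let $P$ be known. Reveal the values at the $n$ heaviest atoms. Let the hypotheses take these values there, arbitrary values at the next $d$ atoms, and zero elsewhere. This class has pseudo-dimension $d$. Each remaining atom has mass at most $1/(n+d)$, so the error in $L_p(P)$, and hence in $L_1(P)$, is at most $(n+d)^{-1/p}$. ∎
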